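# A Short Proof of the Optimality Properties of Fast-PD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Fast-PD algorithm of Komodakis, Tziritas and Paragios minimizes the energy of a discrete MRF to within a factor $2d_{\max}/d_{\min}$. The guarantee holds when singleton potentials and edge weights are nonnegative and the distance $d$ is zero on equal labels and positive otherwise. We give a short, self-contained proof of this theorem, including termination and all three relaxed complementary slackness conditions. The proof follows one number per edge, which ends every max-flow computation between two thresholds determined by the labels. The order of the thresholds is irrelevant, so violations of the triangle inequality need no separate treatment. When that inequality holds, the same argument shows that every iteration computes a best expansion move.

**Key-words:** Fast-PD, Markov Random Fields, graph cuts, primal-dual algorithms, approximation

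## 1 Introduction

Many labeling problems in computer vision are specified by a finite graph $(\mathcal V,\mathcal E)$ and a finite set $\mathcal L$ of at least two labels. The goal is a labeling $\mathbf x\in\mathcal L^{\mathcal V}$ of small energy

$$E(\mathbf x)=\sum_{p\in\mathcal V}\mathfrak c_p(x_p)+\sum_{pq\in\mathcal E}w_{pq}\,d(x_p,x_q).\tag{1}$$

Throughout, $w_{pq}\ge0$, $d(a,a)=0$, and $d(a,b)>0$ for $a\ne b$. Every edge has a fixed orientation, and $d$ need not be symmetric or satisfy the triangle inequality. We write $d_{\max}$ and $d_{\min}$ for the extreme values of $d$ on distinct labels, and set $f_{\rm app}=2d_{\max}/d_{\min}$.

For metric $d$ and $\mathfrak c_p\ge0$, the α-expansion algorithm [1] achieves the factor $f_{\rm app}$. The primal-dual methods of [3, 4] extend this guarantee to non-metric distances, and Fast-PD [5, 6, 7] retains it while running much faster in practice. Fast-PD handles non-submodular moves by truncating negative capacities (see [8], and [9] for truncation in expansion moves).

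The proof of its guarantee, Theorem 2 of [5], has several parts. One slackness condition is argued alongside the description of the algorithm. A second takes three lemmas, with a case distinction on whether a correction step meets both of its target inequalities. The third condition, and the step from the conditions to the approximation factor, are imported from [3]. This suggests two questions:

- Can all edges be handled by one argument, whether or not the triangle inequality holds on them?
- Can that argument give the whole theorem, with nothing imported?

The answer to both is yes.

**One number per edge:** We express the action of an iteration on an edge through one number and two thresholds. The fact that this number ends between the thresholds replaces the three lemmas and their case distinction. Its position on the edges of the cut gives a second slackness condition.

**A self-contained proof:** The only fact about flows that we use is that a maximum flow has no augmenting path. We need neither linear programming duality nor the analysis of an earlier algorithm. We also prove that no label changes during the last pass, which the argument in [5] takes as its starting point.

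**Relation to earlier proofs:** The algorithm, the slackness conditions and the statements of Theorems 2 and 3 are due to [3, 5]. Identity (6) is the standard reparameterization identity (compare Lemma B.1 of [5]). The use of flow conservation to compare heights, and of the sum of active heights to measure progress, goes back to [3, 4]. Our contribution is the treatment of the edges and the resulting short route through the whole proof. Kolmogorov [2] has given another derivation of Fast-PD, in terms of reparameterizations. We could consult only the opening parts of [2, 6, 7], so our detailed comparison is with [5], and we cannot exclude some overlap with [2].

Sec. 2 recalls the slackness conditions, and sec. 3 describes Fast-PD and states its optimality properties. Secs. 4 and 5 record consequences for efficiency and for dynamic MRFs, and sec. 6 concludes. The main proof is in appendix A, and appendix B treats the metric case.

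## 2 Primal-dual certificates for MRF optimization

A dual solution $\mathbf y$ consists of real *balance variables* $y_{pq}(a)=-y_{qp}(a)$, one pair for each edge and label. They determine *heights* and *loads*:

$$h_p(a)=\mathfrak c_p(a)+\sum_{q\text{ adjacent to }p}y_{pq}(a),\qquad \mathrm{load}_{pq}(a,b)=y_{pq}(a)-y_{pq}(b).\tag{2}$$

We also define the *excess* $e_{pq}(a,b)=\mathrm{load}_{pq}(a,b)-w_{pq}d(a,b)$. Both load and excess vanish when $a=b$. The label $x_p$ is called *active* at $p$.

The relaxed complementary slackness conditions for a pair $(\mathbf x,\mathbf y)$, numbered as in [5], require the following for all nodes, edges and labels:

$$h_p(x_p)=\min_{a\in\mathcal L}h_p(a),\tag{3}$$

$$e_{pq}(x_p,x_q)=0,\tag{4}$$

$$\mathrm{load}_{pq}(a,b)\le 2w_{pq}d_{\max}.\tag{5}$$

For any labeling $\mathbf z$, put $H(\mathbf z)=\sum_p h_p(z_p)$. Grouping the balance variables by edges gives

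$$H(\mathbf z)=\sum_p\mathfrak c_p(z_p)+\sum_{pq\in\mathcal E}\mathrm{load}_{pq}(z_p,z_q)=E(\mathbf z)+\sum_{pq\in\mathcal E}e_{pq}(z_p,z_q).\tag{6}$$

**Theorem 1** ([3]). *If $\mathfrak c_p\ge0$ for all $p$ and $(\mathbf x,\mathbf y)$ satisfies (3)–(5), then $E(\mathbf x)\le f_{\rm app}E(\mathbf z)$ for every labeling $\mathbf z$.*

*Proof.* Using (6) and conditions (4), (3), (5) in turn,

$$E(\mathbf x)=H(\mathbf x)\le H(\mathbf z)\le\sum_p\mathfrak c_p(z_p)+\sum_{pq:\,z_p\ne z_q}2w_{pq}d_{\max}\le f_{\rm app}E(\mathbf z).\qquad\square$$

The assumption $\mathfrak c_p\ge0$ is part of the problem definition in [3]. It is used only in the last inequality.

## 3 The Fast-PD algorithm and its optimality properties

Fast-PD starts from a pair satisfying (4). For example, take any $\mathbf x$, set $y_{pq}(x_p)=w_{pq}d(x_p,x_q)$ on each edge $pq\in\mathcal E$, and set the remaining $y_{pq}(a)$ to zero.

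An *outer iteration* performs one *$c$-iteration* for each label $c$. The algorithm stops when an outer iteration ends with the labeling it started from. A $c$-iteration consists of the following three routines [5, Figs. 5 and 6], where $[r]^+=\max(r,0)$.

1. **PREEDIT.** On each edge $pq\in\mathcal E$ with $e_{pq}(c,x_q)>0$ or $e_{pq}(x_p,c)>0$, change $y_{pq}(c)$ so that $e_{pq}(c,x_q)=0$.

2. **UPDATE.** Form a network on $\mathcal V\cup\{\mathfrak s,\mathfrak t\}$ with the following capacities, for $p\in\mathcal V$ and $pq\in\mathcal E$:

   $$\begin{aligned}\mathrm{cap}_{\mathfrak sp}&=[h_p(x_p)-h_p(c)]^+,&\mathrm{cap}_{pq}&=[-e_{pq}(c,x_q)]^+,\\ \mathrm{cap}_{p\mathfrak t}&=[h_p(c)-h_p(x_p)]^+,&\mathrm{cap}_{qp}&=[-e_{pq}(x_p,c)]^+.\end{aligned}\tag{7}$$

   Compute a maximum flow $f$ from $\mathfrak s$ to $\mathfrak t$, and add $f_{pq}-f_{qp}$ to each $y_{pq}(c)$. Let $S\subseteq\mathcal V$ be the set of nodes reachable from $\mathfrak s$ in the residual network, where one may step from $i$ to $j$ if $f_{ij}<\mathrm{cap}_{ij}$ or $f_{ji}>0$. The new labeling $\mathbf x'$ equals $c$ on $S$ and agrees with $\mathbf x$ elsewhere.

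3. **POSTEDIT.** On each edge with $e_{pq}(x'_p,x'_q)>0$, change $y_{pq}(c)$ so that this excess becomes zero.

In [5], $\mathrm{cap}_{pq}$ and $\mathrm{cap}_{qp}$ are separately defined to be zero when $c\in\{x_p,x_q\}$. Formula (7) gives the same values, as noted at the start of appendix A.

The idea of the analysis is as follows. On an edge $pq$, one value of $\mathrm{load}_{pq}(c,x_q)$ gives the labels $(c,x_q)$ zero excess, and one value does the same for $(x_p,c)$. Both thresholds have absolute value at most $w_{pq}d_{\max}$. PREEDIT puts the load between them, and the capacities keep it there. Every load on the edge is a difference of two such numbers, which explains the factor 2 in (5). This leads to the main theorem, proved in appendix A.

**Theorem 2.** *For every initial pair satisfying (4) and every choice of maximum flows, Fast-PD terminates, and its last pair $(\mathbf x,\mathbf y)$ satisfies (3)–(5). Hence, if $\mathfrak c_p\ge0$ for all $p$, then $E(\mathbf x)\le f_{\rm app}\min_{\mathbf z}E(\mathbf z)$.*

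A *$c$-expansion* of $\mathbf x$ is a labeling $\mathbf z$ with $z_p\in\{x_p,c\}$ for all $p$. The triangle inequality fixes the order of the two thresholds, and this gives the next result (see appendix B).

**Theorem 3.** *If $d$ satisfies the triangle inequality, each $c$-iteration returns a $c$-expansion of $\mathbf x$ of minimum energy.*

## 4 Efficiency of Fast-PD

Under (4), the primal-dual gap considered in [5] equals

$$\Gamma=\sum_p\gamma_p,\qquad \gamma_p=\max_{a\in\mathcal L}\,[h_p(x_p)-h_p(a)]\ge0.$$

Theorem 4 of [5] says informally that this gap approximately bounds the number of later augmentations. The lemmas of appendix A give a version with an explicit error term. It plays no part in the proofs of Theorems 2 and 3.

**Theorem 4.** *Let $\Gamma_0$ be the gap at the start of some $c$-iteration. The maximum flow in that iteration, or in any later one, has value at most $\Gamma_0+\Delta$. Here $\Delta$ is the total absolute change made by PREEDIT to the variables $y_{pq}(\cdot)$, $pq\in\mathcal E$, from the former iteration through the latter. If each augmentation carries at least one unit of flow, the same bound holds for the number of augmentations in that iteration.*

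*Proof.* The flow value is at most $\sum_p\mathrm{cap}_{\mathfrak sp}$, which is at most the value of $\sum_p\gamma_p$ just after PREEDIT. So it suffices to track this sum.

A PREEDIT change of size $\delta$ leaves the active heights fixed and lowers just one other height, by $\delta$. It therefore adds at most $\delta$ to the sum. By Lemma A.2, UPDATE makes the active height at $p$ the minimum of its old value and the new height of $c$, so $\gamma_p$ does not grow. A POSTEDIT change lowers the height of $c$ at the endpoint where $c$ is active and raises it at the endpoint where it is not. Neither effect increases any $\gamma_p$. $\square$

## 5 Dynamic MRFs

Suppose the pairwise potentials change from $\bar w_{pq}\bar d$ to $w_{pq}d$, and the singleton potentials change arbitrarily. The warm start of [5] keeps the previous final pair, adds $w_{pq}d(x_p,x_q)-\bar w_{pq}\bar d(x_p,x_q)$ to $y_{pq}(x_p)$ on each edge, and recomputes the heights.

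If $x_p\ne x_q$, this restores (4) on the edge. If $x_p=x_q$, condition (4) holds automatically. Since (4) is all that we require of the initial pair, Theorems 2–4 apply to every MRF in the sequence that meets their assumptions.

## 6 Conclusions

The guarantee of Fast-PD rests on two local facts about one max-flow computation. On each edge a load ends between two thresholds, and at each node the lower of two labels is selected. The approximation theorem does not depend on the order of the thresholds. That order matters only for the optimality of the individual expansion moves.

## Appendix A: Proof of Theorem 2 about the last primal-dual pair

Consider a $c$-iteration that starts from a pair satisfying (4). Primes denote values after UPDATE and before POSTEDIT.

If $c\in\{x_p,x_q\}$, the pairs $(c,x_q)$ and $(x_p,c)$ are $(x_p,x_q)$ and $(c,c)$ in some order, so both have zero excess. Then PREEDIT skips the edge, and both of its capacities are zero. Since only variables of label $c$ are ever written, it follows that

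$(\ast)$ *PREEDIT and UPDATE change none of the numbers $y_{pq}(x_p)$, $y_{pq}(x_q)$, $h_p(x_p)$.*

For each edge $pq$, define the number to be tracked and its two thresholds by

$$\tau=\mathrm{load}_{pq}(c,x_q),\qquad u=w_{pq}d(c,x_q),\qquad \ell=w_{pq}d(x_p,x_q)-w_{pq}d(x_p,c).$$

By (2) and (4), $\mathrm{load}_{pq}(x_p,c)=w_{pq}d(x_p,x_q)-\tau$. Hence

$$e_{pq}(x_p,x_q)=e_{pq}(c,c)=0,\qquad e_{pq}(c,x_q)=\tau-u,\qquad e_{pq}(x_p,c)=\ell-\tau.\tag{8}$$

By $(\ast)$, these formulas stay valid through PREEDIT and UPDATE. Below, "between" includes the endpoints and allows them in either order.

**Lemma A.1** *On every edge, $\tau'$ lies between $\ell$ and $u$, and $e'_{pq}(x'_p,x'_q)\ge0$.*

*Proof.* By (8), PREEDIT keeps $\tau$ if $\ell\le\tau\le u$ and otherwise sets it to $u$. So $\tau$ is now between $\ell$ and $u$. The capacities are $\mathrm{cap}_{pq}=[u-\tau]^+$ and $\mathrm{cap}_{qp}=[\tau-\ell]^+$, and $\tau'=\tau+f_{pq}-f_{qp}$. Therefore

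$$\min(\tau,\ell)\le\tau'\le\max(\tau,u),$$

which proves the first claim.

If $p\in S$ and $q\notin S$, then $f_{pq}=\mathrm{cap}_{pq}$ and $f_{qp}=0$, so $\tau'=\max(\tau,u)\ge u$. Likewise, if $q\in S$ and $p\notin S$, then $\tau'=\min(\tau,\ell)\le\ell$. In both cases (8) gives the second claim. If both endpoints or neither lie in $S$, the excess is zero by (8). $\square$

**Lemma A.2** *We have $h'_p(c)\le h'_p(x_p)$ for $p\in S$, and $h'_p(c)\ge h'_p(x_p)$ for $p\notin S$. If $S\ne\emptyset$, the inequality is strict for some $p\in S$.*

*Proof.* Just before the flow, $h_p(c)-h_p(x_p)=\mathrm{cap}_{p\mathfrak t}-\mathrm{cap}_{\mathfrak sp}$. The flow adds $\sum_q(f_{pq}-f_{qp})=f_{\mathfrak sp}-f_{p\mathfrak t}$ to $h_p(c)$. With the residual capacities $r=\mathrm{cap}-f\ge0$, we obtain

$$h'_p(c)-h'_p(x_p)=r_{p\mathfrak t}-r_{\mathfrak sp}.$$

If $p\in S$, then $r_{p\mathfrak t}=0$, because there is no augmenting path. If $p\notin S$, then $r_{\mathfrak sp}=0$. If $S\ne\emptyset$, some arc leaving $\mathfrak s$ has $r_{\mathfrak sp}>0$, and this $p$ lies in $S$. $\square$

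*Proof of Theorem 2.*

**Condition (4):** It holds initially. If it holds before a $c$-iteration, Lemma A.1 shows that all excesses of the new labels are nonnegative. A positive one occurs only where exactly one of $x'_p,x'_q$ equals $c$, so POSTEDIT can set it to zero by changing $y_{pq}(c)$. Thus (4) holds after every iteration.

**Termination:** If $S=\emptyset$, the labeling is unchanged and POSTEDIT does nothing. If $S\ne\emptyset$, identity (6), the two lemmas and (8) give

$$E(\mathbf x')\le H'(\mathbf x')<H'(\mathbf x)=E(\mathbf x).$$

There are finitely many labelings, so the algorithm stops. Its last outer iteration does not lower the energy, so $S=\emptyset$ in all of its $c$-iterations.

**Conditions (3) and (5):** During that last outer iteration, $\mathbf x$ is fixed, and by $(\ast)$ so are all $y_{pq}(x_q)$ and $h_p(x_p)$. The variables of label $c$ change only in the $c$-iteration. Hence the conclusions of both lemmas hold for the final pair, for all labels $c$ at once.

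Lemma A.2 with $S=\emptyset$ is condition (3). Since $|\ell|,|u|\le w_{pq}d_{\max}$, Lemma A.1 gives $|\mathrm{load}_{pq}(c,x_q)|\le w_{pq}d_{\max}$ for every $c$. Therefore

$$\mathrm{load}_{pq}(a,b)=\mathrm{load}_{pq}(a,x_q)-\mathrm{load}_{pq}(b,x_q)\le2w_{pq}d_{\max},$$

which is (5). The approximation bound now follows from Theorem 1. $\square$

## Appendix B: Proof of Theorem 3 about best expansion moves

The triangle inequality gives

$$u-\ell=w_{pq}\,[d(x_p,c)+d(c,x_q)-d(x_p,x_q)]\ge0,$$

so Lemma A.1 yields $\ell\le\tau'\le u$. By (8), every $c$-expansion $\mathbf z$ of $\mathbf x$ then has $e'_{pq}(z_p,z_q)\le0$ on all edges. As in appendix B of [5], we finish by comparing energies through heights:

$$E(\mathbf x')\le H'(\mathbf x')\le H'(\mathbf z)\le E(\mathbf z).$$

The first inequality is (6) with Lemma A.1, the second is Lemma A.2, and the third is (6) with the bound just proved. $\square$
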